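# Learning the Best Two-Sided Scaling from Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of an iterative linear solver depends on the units chosen for the equations and the unknowns. Near-linear time algorithms are known for choosing the best units on one side. For both sides at once, the known guarantees rely on general-purpose convex programming, and Jambulapati et al. left a fast algorithm as an open problem. We settle this problem for square nonsingular matrices.

Let $\kappa_U$ be the smallest condition number attainable with row and column scalings of dynamic range at most $U$. We find a scaling within a factor $1+\varepsilon$ of it using $\tilde O(\kappa_U\,\varepsilon^{-5}\log^4 (eU))$ products with the matrix and its transpose. This gives a solver for nonsymmetric systems that is optimal up to polylogarithmic factors. The algorithm is a master over exponentially many candidate scalings, all scored by one linear surrogate per round. We also extend it to block-diagonal scalings.

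## 1 Introduction

Rescaling the equations and unknowns is a routine first step in solving the linear systems of simulation, control and optimization. It preserves sparsity and can change the condition number by many orders of magnitude.

**Scaling Setting.** Let $B\in\mathbb R^{n\times n}$ be nonsingular, and write $\operatorname{cond}(B)=\|B\|\|B^{-1}\|$ in the spectral norm. For $U\ge1$, define
$$
\kappa_U(B)=\min\{\operatorname{cond}(D_1BD_2):\ D_1,D_2\text{ positive diagonal},\ \operatorname{cond}(D_1),\operatorname{cond}(D_2)\le U\}.
$$
Thus $\log_2U$ is the number of bits spanned by the scaling factors. A *product* means one multiplication of a vector by $B$ or $B^\top$.

Given the minimizing pair, conjugate gradients on the normal equations gain a digit of accuracy every $O(\kappa_U)$ products. Finding that pair looks circular. The gradient of the condition number involves the smallest singular vectors, and computing them amounts to solving the badly scaled system.

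Our aim is to learn the pair at essentially the cost of using it. Our algorithm resembles the master framework that Masoudian et al. [1] introduced for learning the best regularizer. That framework keeps a family of candidate geometries, plays a weighted average of their proposals, and scores all of them with a single linear surrogate. Its fast variant evaluates only one expert per round, in closed form. Here the experts are pairs of diagonal geometries, one for the equations and one for the unknowns.

The new ingredient is a cost function for the master. It is convex in the logarithms of the scaling factors and smooth in the $\ell_\infty$ norm relative to its own value. Its gradient does not require resolving any singular value far below the target, which removes the circularity.

### 1.1 Related Works

Optimal scaling goes back to Bauer [2] and van der Sluis [3]. Sezginer and Overton [4] proved convexity of the scaled spectral norm in logarithmic variables, and Braatz and Morari [5] gave convex formulations of condition number minimization. Doğan, Ergür and Tsigaridas [6] study the corresponding geodesic convexity for groups of preconditioners. Qu et al. [7] compute optimal two-sided scalings by semidefinite programming.

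Jambulapati et al. [8] gave near-linear time algorithms for one-sided scaling, improving on the $\Omega(n^{3.5})$ running times of general semidefinite solvers. They use $\tilde O(\kappa^3)$ products, where $\kappa$ is the optimal one-sided ratio of singular values. Their footnote 3 poses simultaneous row and column scaling as an open problem. To our knowledge, no bound of the form $\operatorname{poly}(\kappa_U,\log(nU))$ products was known for it, even for square matrices.

In practice one equalizes row and column norms, following Sinkhorn and Knopp [9]. For positive definite matrices, the analogous Jacobi scaling at worst squares the optimal condition number [8]. Section 4 shows that two-sided equilibration has no guarantee of this kind.

Several of our tools are standard. The master's weight update is the Frank–Wolfe step [10]. The $\ell_\infty$ geometry of logarithmic variables is central to fast entrywise matrix scaling [11, 12]. Diagonals are estimated by sketching a square root, as in [13].

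## 2 Preliminaries

### 2.1 Notation

For $z=(u,v)\in\mathbb R^{2n}$, put
$$
M(z)=e^{\operatorname{Diag}u}\,B\,e^{\operatorname{Diag}v},\qquad
H(z)=\begin{pmatrix}0&M(z)\\M(z)^\top&0\end{pmatrix}.
$$
The eigenvalues of $H(z)$ are $\pm\sigma_i(M(z))$. For $W=\operatorname{Diag}w$ we have
$$H(z+w)=e^WH(z)e^W.$$
Multiplying a vector by $H(z)$ takes two products.

We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|_*$ for the nuclear norm. The notation $\tilde O$ hides powers of the logarithms of $n$, $1/\varepsilon$, $1/\delta$, the target condition number and $\log(eU)$.

### 2.2 Problem Statement

**Best Scaling in a Family:** Let $\mathcal A\subset[-r,r]^{2n}$ be a finite set whose convex hull contains $0$. The goal is to approach
$$\kappa^*=\min_{z\in\operatorname{conv}\mathcal A}\operatorname{cond}M(z).$$

**Best Two-Sided Scaling:** This is the case $\mathcal A=\{-r,r\}^{2n}$ with $r=\frac12\ln U$. Scalar multiples do not change a condition number, so here $\kappa^*=\kappa_U(B)$.

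### 2.3 Matrix Functions and Sampling

**Theorem 2.1** (Daleckii–Krein; [14, Theorem V.3.3]). Let $g$ be continuously differentiable and let $H_t$ be a smooth path of symmetric matrices. In an orthonormal eigenbasis of $H_t$, the $(j,k)$ entry of $\frac d{dt}g(H_t)$ is
$$\frac{g(\lambda_j)-g(\lambda_k)}{\lambda_j-\lambda_k}\,(\dot H_t)_{jk}.$$
The quotient means $g'(\lambda_j)$ when $\lambda_j=\lambda_k$.

**Theorem 2.2** ([15, Theorem 8.2]). Suppose $h$ is analytic and $|h|\le C_h$ inside the ellipse with foci $\pm1$ and semiaxes $(\varrho\pm\varrho^{-1})/2$, where $\varrho>1$. Then its Chebyshev interpolant of degree $d$ has error at most $4C_h\varrho^{-d}/(\varrho-1)$ on $[-1,1]$.

**Theorem 2.3** (Gaussian case of [16, Theorem 4.6.1]). There is an absolute constant $C$ with the following property. Let $\hat\Sigma$ be the empirical second moment of $N$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^m$, and let $\nu\in(0,1)$. If $N\ge C\nu^{-2}(m+\ln(2/\delta))$, then with probability at least $1-\delta$,
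$$(1-\nu)\Sigma\preceq\hat\Sigma\preceq(1+\nu)\Sigma .$$

### 2.4 Linear Systems

If $\operatorname{cond}(A)\le\kappa$, conjugate gradients on the normal equations attain $\|Ax-b\|\le\tau\|b\|$ with $O(\kappa\ln(2/\tau))$ products. This is optimal.

**Theorem 2.4** ([17, Theorem 1.1]). No randomized algorithm attains this residual with probability $5/6$, for all $\kappa,\tau,b$ and all such $A$, using fewer than $\frac15\kappa\ln(1/\tau)$ products with $A$ and $A^\top$.

## 3 Proposed Methods

We first describe the master for a given target $\kappa\ge1$. We then implement it with products and remove the need to know the target. The proofs are in Appendix A.

### 3.1 Assumptions

1. We use exact real arithmetic and can draw Gaussian vectors.
2. A linear function can be minimized over $\mathcal A$. For two-sided scaling this takes $O(n)$ time.
3. The matrix satisfies $\frac12\le\|B\|\le1$. The randomized power method gives this normalization with probability $1-\delta/2$ in $O(\ln(2n/\delta))$ products.

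### 3.2 Master Scaling Framework

Fix $\varepsilon\in(0,1]$ and put $R=2r+1$. Let $p$ be the least even integer with $p\ge3\varepsilon^{-1}\ln(12nR)$.

**Cost Function:** Define
$$
\varphi(s)=e^{ps}+\ln\bigl(1+\kappa^{-p}e^{-ps}\bigr),\qquad
\Psi(H)=\frac12\sum_{j=1}^{2n}\varphi(\ln|\lambda_j(H)|)
$$
for nonsingular symmetric $H$. We abbreviate
$$\Psi(z)=\Psi(H(z))=\sum_{i=1}^n\varphi(\ln\sigma_i(M(z))).$$
The two terms of $\varphi$ penalize singular values above $1$ and below $1/\kappa$. The derivative is $\varphi'(\ln|x|)=g(x)$, where
$$
g=p(\alpha-\beta),\qquad \alpha(x)=x^p,\qquad \beta(x)=\frac1{1+(\kappa x)^p}.
$$

**Framework Overview:** The experts are the points $a\pm(r+1)\mathbf 1$ with $a\in\mathcal A$. The shift lets the master adjust the overall size of $M(z)$. The convex hull $\mathcal D$ of the experts contains $0$ and lies in $[-R,R]^{2n}$.

In each round the master scores all experts with one linear surrogate. It then transfers a fraction $\eta=1/(288p^2R^2)$ of its weight to the leader. Only the weighted average $z_t$ is stored.

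> **Framework 1: Master Scaling**
>
> Start at $z_1=0$. For $t=1,2,\dots$:
> 1. Obtain an estimate $\hat\nabla_t$ of $\nabla\Psi(z_t)$.
> 2. Select an expert $a_t$ that minimizes the surrogate $\langle\hat\nabla_t,\cdot\rangle$.
> 3. Set $z_{t+1}=(1-\eta)z_t+\eta a_t$.

For two-sided scaling the leader has the closed form
$$a_t=-r\operatorname{sign}(\hat\nabla_t)-(r+1)\operatorname{sign}\langle\hat\nabla_t,\mathbf 1\rangle\,\mathbf 1,$$
with $\operatorname{sign}0=1$.

**Proposition 3.1.** Suppose that some $z^*\in\mathcal D$ has $\Psi(z^*)\le\Psi(z_t)/2$, and that
$$\|\hat\nabla_t-\nabla\Psi(z_t)\|_1\le\frac{\Psi(z_t)}{8R}.$$
Then $\Psi(z_{t+1})\le(1-\eta/8)\Psi(z_t)$.

**Remark 3.2.** The number $K$ of experts does not appear. The full-information bound of [1] pays a factor $\sqrt{\ln K}$, which here would be of order $\sqrt n$. We avoid it because our cost is fixed and has the following properties.

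**Lemma 3.3 (Main Lemma).** Let $H$ and $W$ be symmetric, with $H$ nonsingular, and let $\psi(t)=\Psi(e^{tW}He^{tW})$. Then $\psi$ is convex and $\psi'(0)=\operatorname{Tr}(Wg(H))$. If $\|W\|\le1/(4p)$, then
$$
\psi(1)\le\psi(0)+\psi'(0)+9p^2\|W\|^2\psi(0).
$$

In particular, $\Psi(z)$ is convex and its gradient is the diagonal of $g(H(z))$.

**Remark 3.4.** The lower penalty grows only linearly in $\ln(1/\sigma)$. This is the slowest growth that convexity permits, and it makes $\beta$ flat near zero. The cost of applying $\beta(H)$ is therefore governed by the target $\kappa$, however ill-conditioned $H$ is. The steeper penalty $\sigma^{-p}$ would require $H^{-1}$.

### 3.3 Fast Master Scaling

Set
$$
\nu=\frac1{32pR},\qquad \zeta=\frac{\nu}{6n},\qquad
T=1+\Bigl\lceil\frac8\eta\ln(9npR)\Bigr\rceil,\qquad
N=\Bigl\lceil \frac{C}{\nu^{2}}\Bigl(1+\ln\frac{8nT}\delta\Bigr)\Bigr\rceil .
$$
Let $q$ be a polynomial of degree $O(\kappa p\ln(\kappa p/\zeta))$ with $|q^2-\beta|\le\zeta$ on $[-2,2]$. Lemma A.2 constructs it.

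> **Algorithm 2: Fast Master Scaling (FMS)**
>
> Start at $z_1=0$. For $t=1,\dots,T$:
> 1. Put $H=H(z_t)$ and draw fresh independent $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_{2n})$.
> 2. For each $i\le2n$, compute
> $$\hat\alpha_i=\frac1N\sum_{l=1}^N(H^{p/2}\xi_l)_i^2,\qquad \hat\beta_i=\frac1N\sum_{l=1}^N(q(H)\xi_l)_i^2 .$$
> 3. If $\sum_i(\hat\alpha_i+\hat\beta_i)\le3/4$, return $z_t$.
> 4. Otherwise perform steps 2 and 3 of Framework 1 with $\hat\nabla_t=p(\hat\alpha-\hat\beta)$.
>
> If no round returns, report failure.

**Theorem 3.5.** FMS uses $O(\kappa R^4\varepsilon^{-5}\Lambda^8)$ products, where $\Lambda=\ln(12nR\kappa/(\varepsilon\delta))$. With probability at least $1-\delta$, both of the following hold.

- (a) Any returned $z$ satisfies $\operatorname{cond}M(z)\le\kappa$.
- (b) If $\kappa\ge e^{2\varepsilon}\kappa^*$, a point is returned.

### 3.4 Learning the Best Two-Sided Scaling

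**Theorem 3.6.** Given $U\ge1$ and $\varepsilon,\delta\in(0,1)$, one can compute positive diagonal $D_1,D_2$, each of condition number at most $U$, such that with probability at least $1-\delta$,
$$
\operatorname{cond}(D_1BD_2)\le(1+\varepsilon)\,\kappa_U(B).
$$
On the same event, the algorithm uses
$$
\tilde O\bigl(\kappa_U(B)\,\varepsilon^{-5}\ln^4(eU)\bigr)
$$
products and $O(n)$ further operations per product. It does not need to know $\kappa_U(B)$.

For an explicit matrix, constant $\varepsilon$ and $U=\operatorname{poly}(n)$, the running time is $\tilde O(\operatorname{nnz}(B)\,\kappa_U(B))$.

**Corollary 3.7.** After this preprocessing with $\varepsilon=1/2$, every system $Bx=b$ can be solved to $\|Bx-b\|\le\tau\|b\|$ with $O(\kappa_U(B)\ln(2U/\tau))$ products.

### 3.5 Learning the Best Block Scaling

Fix partitions of the rows and of the columns into blocks of size at most $m$. Define $\kappa_U^{\rm blk}(B)$ like $\kappa_U(B)$, but allow $D_1,D_2$ to be arbitrary nonsingular block-diagonal matrices of condition number at most $U$. Such scalings do not commute, but the Main Lemma still applies.

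**Theorem 3.8.** With probability at least $1-\delta$, one can compute block-diagonal $D_1,D_2$ with
$$\operatorname{cond}(D_1BD_2)\le(1+\varepsilon)\,\kappa_U^{\rm blk}(B)$$
using $\tilde O(m\,\kappa_U^{\rm blk}(B)\,\varepsilon^{-5}\ln^4(eU))$ products. The returned factors have condition number $\operatorname{poly}(U,n,1/\varepsilon)$.

## 4 Comparison Results

We compare the method analytically with equilibration and with the best possible solver. No experiments were run.

**Proposition 4.1.** For every $k\ge2$ and $U=4^{k-1}$, there is a matrix $B$ of order $257k$ whose rows and columns all have the same Euclidean norm, and for which
$$\kappa_U(B)<4,\qquad \operatorname{cond}(B)\ge\sqrt U .$$

Thus the condition number of an exactly equilibrated matrix is not bounded by any function of $\kappa_U$. The example is in Appendix B.

For solving systems, Theorem 2.4 shows that the term $\kappa_U\ln(1/\tau)$ in Corollary 3.7 is necessary. The term $\kappa_U\ln U$ is necessary as well.

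**Proposition 4.2.** No randomized algorithm attains $\|Bx-b\|\le\frac12\|b\|$ with probability $5/6$, for all $\kappa$, $U>1$, $b$ and all $B$ with $\kappa_U(B)\le\kappa$, using fewer than $\frac15\kappa\ln U-1$ products.

The total cost of our solver, including preprocessing, is therefore optimal up to polylogarithmic factors.

## 5 Discussion and Future Work

Sharing one surrogate among all candidate scalings lets us learn the best units for both sides of a square system. The cost is that of polylogarithmically many solves in those units.

The rectangular form of the question in [8] is not settled here. In that case $H(z)$ has a kernel, and the cost need not be convex in the row scaling.

Our lower bound concerns solving the system. We prove none for finding the scaling alone. The constants and logarithmic exponents are large, and it is open whether $\ln^4U$ can be reduced to $\ln U$. A finite-precision analysis is another natural next step.

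## A Analysis

### A.1 Auxiliary Lemmas

Put $x=e^s$ and $y=(\kappa x)^{-p}$. Then $\beta(x)=y/(1+y)\le\ln(1+y)$, and $\varphi''(s)=p^2(\alpha+\beta(1-\beta))(x)$. Hence
$$
\alpha(x)+\beta(x)\le\varphi(s),\qquad |\varphi'|\le p\varphi,\qquad 0\le\varphi''\le p^2\varphi. \tag{1}
$$
Summing the first inequality over the eigenvalues gives
$$
\operatorname{Tr}\alpha(H)+\operatorname{Tr}\beta(H)\le2\Psi(H). \tag{2}
$$
The choice of $p$ gives $p\ge8$, $2^{p/2}\ge p$ and $2^{p/2}\ge12nR$. Since $\|H(z)\|^p\le\Psi(z)$, it follows that
$$
\Psi(z)\le3npR\quad\Longrightarrow\quad\|H(z)\|\le2. \tag{3}
$$

**Lemma A.1.** If $\kappa\ge e^{2\varepsilon}\kappa^*$, then $\Psi(0)\le2npR$, and some $z^*\in\mathcal D$ has $\Psi(z^*)\le1/12$.

*Proof.* Let $z^\circ\in\operatorname{conv}\mathcal A$ attain $\kappa^*$. We have $e^{-2r}/2\le\|M(z^\circ)\|\le e^{2r}$ and $M(z^\circ+c\mathbf 1)=e^{2c}M(z^\circ)$. So for some $|c|\le r+1$, the point $z^*=z^\circ+c\mathbf 1\in\mathcal D$ has $\|M(z^*)\|=e^{-\varepsilon}$.

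All singular values of $M(z^*)$ then lie in $[e^\varepsilon/\kappa,\,e^{-\varepsilon}]$. This gives $\Psi(z^*)\le2ne^{-p\varepsilon}\le1/12$.

Next, $\operatorname{cond}(B)\le e^{4r}\kappa^*\le e^{4r}\kappa$. Every singular value $\sigma$ of $B$ therefore satisfies $\sigma\le1$ and $(\kappa\sigma)^{-1}\le2e^{4r}$. Thus
$$\Psi(0)\le n\bigl(1+\ln2+p(4r+\ln2)\bigr)\le2npR.\qquad\blacksquare$$

**Lemma A.2.** There is a real polynomial $q$ of degree $O(\kappa p\ln(\kappa p/\zeta))$ with $|q^2-\beta|\le\zeta$ on $[-2,2]$.

*Proof.* Let $w\in\mathbb C$ satisfy $|\operatorname{Im}w|\le1/(4p)$. If $|w|\le1/2$, then $|w^p|\le1/4$. Otherwise $w$ makes an angle at most $\arcsin(1/(2p))\le\pi/(4p)$ with the real axis, and $\operatorname{Re}w^p\ge0$ because $p$ is even. In both cases $\operatorname{Re}(1+w^p)\ge3/4$.

Therefore $h(y)=(1+(2\kappa y)^p)^{-1/2}$ is analytic and bounded by $2$ on the strip $|\operatorname{Im}y|\le1/(8\kappa p)$. This strip contains the ellipse of Theorem 2.2 with $\varrho=1+1/(8\kappa p)$. So an interpolant $\tilde h$ of the stated degree has error at most $\zeta/3$ on $[-1,1]$.

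Take $q(x)=\tilde h(x/2)$. Since $h(x/2)^2=\beta(x)\le1$, we get $|q^2-\beta|\le\frac\zeta3(2+\frac\zeta3)\le\zeta$. $\blacksquare$

### A.2 Proof of Lemma 3.3

Let $H_t=e^{tW}He^{tW}$. This matrix is nonsingular, and $\dot H_t=WH_t+H_tW$. The function $f(x)=\varphi(\ln|x|)$ satisfies $xf'(x)=g(x)$, so
$$
\psi'(t)=\tfrac12\operatorname{Tr}\bigl(f'(H_t)\dot H_t\bigr)=\operatorname{Tr}\bigl(Wg(H_t)\bigr).
$$
In an eigenbasis of $H_t$ we have $(\dot H_t)_{jk}=(\lambda_j+\lambda_k)W_{jk}$. Theorem 2.1 gives
$$
\psi''(t)=\sum_{j,k}W_{jk}^2\,\Gamma_{jk},\qquad
\Gamma_{jk}=(\lambda_j+\lambda_k)\frac{g(\lambda_j)-g(\lambda_k)}{\lambda_j-\lambda_k}.
$$
Write $s_j=\ln|\lambda_j|$. We claim that
$$
0\le\Gamma_{jk}\le(p+2p^2)\bigl(\varphi(s_j)+\varphi(s_k)\bigr). \tag{4}
$$

If $\lambda_j=-\lambda_k$, then $\Gamma_{jk}=0$. If $\lambda_j=\lambda_k$, then $\Gamma_{jk}=2\varphi''(s_j)$, and (4) follows from (1).

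Otherwise assume by symmetry that $\Delta=s_j-s_k>0$. Then
$$
\Gamma_{jk}=\frac{(\lambda_j+\lambda_k)^2}{\lambda_j^2-\lambda_k^2}\bigl(\varphi'(s_j)-\varphi'(s_k)\bigr)\ge0 .
$$
The first factor is at most
$$\frac{|\lambda_j|+|\lambda_k|}{|\lambda_j|-|\lambda_k|}=1+\frac2{e^\Delta-1}\le1+\frac2\Delta .$$
By (1), the second factor is at most $p(\varphi(s_j)+\varphi(s_k))$. It is also at most $\Delta p^2\max_{[s_k,s_j]}\varphi$, and this maximum is at most $\varphi(s_j)+\varphi(s_k)$ because $\varphi$ is convex and positive. Applying the first bound to the term $1$ and the second to the term $2/\Delta$ proves (4).

We have $\sum_kW_{jk}^2\le\|W\|^2$ and $\sum_j\varphi(s_j)=2\psi(t)$. Hence
$$
0\le\psi''(t)\le4(p+2p^2)\|W\|^2\psi(t)\le10p^2\|W\|^2\psi(t).
$$
By (2), $|\psi'(t)|\le2p\|W\|\psi(t)$. If $\|W\|\le1/(4p)$, this gives $\psi(t)\le e^{1/2}\psi(0)$ on $[0,1]$. Taylor's theorem and $5e^{1/2}<9$ finish the proof. $\blacksquare$

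### A.3 Proof of Proposition 3.1

Write $\Psi=\Psi(z_t)$ and $\nabla=\nabla\Psi(z_t)$. Convexity gives
$$\langle\nabla,z^*-z_t\rangle\le\Psi(z^*)-\Psi\le-\Psi/2.$$
The leader minimizes the surrogate over all of $\mathcal D$, so $\langle\hat\nabla_t,a_t-z^*\rangle\le0$. Consequently
$$
\langle\nabla,a_t-z^*\rangle\le2R\,\|\nabla-\hat\nabla_t\|_1\le\Psi/4 .
$$
Adding the two bounds gives $\langle\nabla,a_t-z_t\rangle\le-\Psi/4$. The step has $\ell_\infty$ norm at most $2R\eta\le1/(4p)$. Lemma 3.3 therefore yields
$$
\Psi(z_{t+1})\le\Bigl(1-\frac\eta4+36p^2R^2\eta^2\Bigr)\Psi=\Bigl(1-\frac\eta8\Bigr)\Psi.\qquad\blacksquare
$$

### A.4 Proof of Theorem 3.5

**Cost.** We have $p=O(\Lambda/\varepsilon)$ and $T,N=O(p^2R^2\Lambda)$. Each Gaussian vector needs $O(\kappa p\Lambda)$ products, using the Chebyshev recurrence. Multiplying these bounds gives the stated cost.

**Sampling.** Conditionally on the past, $\hat\alpha_i$ and $\hat\beta_i$ are empirical second moments of centered Gaussians with variances $\alpha(H)_{ii}$ and $(q(H)^2)_{ii}$. There are at most $4nT$ such estimates. By Theorem 2.3, with probability at least $1-\delta$ all of them have relative error at most $\nu$. We work on this event. Note that $\nu\le1/256$ and $2n\zeta=\nu/3$.

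**Part (a).** If the test in step 3 passes, then
$$\operatorname{Tr}H^p+\operatorname{Tr}q(H)^2\le\frac{3/4}{1-\nu}<0.8 .$$
Thus $\|H\|<1$, so Lemma A.2 applies and gives $\operatorname{Tr}\beta(H)<0.8+2n\zeta<1$. Each singular value $\sigma$ of $M(z_t)$ contributes $2\beta(\sigma)$ to this trace. Hence $\beta(\sigma)<1/2$, which means $\sigma>1/\kappa$. All singular values lie in $(1/\kappa,1)$.

**Part (b).** Consider a round with $\Psi=\Psi(z_t)\le3npR$. The first round qualifies by Lemma A.1. By (3), the approximation in Lemma A.2 is valid on the spectrum of $H$.

If $\Psi\le1/3$, then (2) bounds the test statistic by $(1+\nu)(2/3+\nu/3)<3/4$, and the algorithm returns.

If the algorithm does not return, we therefore have $\Psi>1/3$. Adding the sampling error and the polynomial error, and using (2),
$$
\|\hat\nabla_t-\nabla\Psi(z_t)\|_1
\le p\bigl(\nu(2\Psi+2n\zeta)+2n\zeta\bigr)
\le p\Bigl(2\nu\Psi+\frac{2\nu}3\Bigr)
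\le4p\nu\Psi=\frac{\Psi}{8R}. \tag{5}
$$
Lemma A.1 supplies $z^*$ with $\Psi(z^*)\le1/12\le\Psi/2$. By Proposition 3.1 the cost contracts by $1-\eta/8$, so the next round qualifies too.

If round $T$ is reached, then $\Psi(z_T)\le3npR\,e^{-\eta(T-1)/8}\le1/3$, and the algorithm returns in that round. $\blacksquare$

### A.5 Proof of Theorem 3.6 and Corollary 3.7

Run FMS with accuracy $\varepsilon'=\varepsilon/5$, giving the $j$-th call failure probability $\delta/(4j^2)$. With probability at least $1-\delta$, the normalization is correct and every call satisfies Theorem 3.5.

Try $\kappa=2,4,8,\dots$ until a call returns. Let $\kappa_+$ be that target, and let $\kappa_-=\kappa_+/2$. Then $\kappa_-<e^{2\varepsilon'}\kappa^*$, either by part (b) or because $\kappa_-=1$.

Now repeatedly try the target $\sqrt{\kappa_-\kappa_+}$. It replaces $\kappa_+$ if the call returns, and $\kappa_-$ otherwise. After $O(\ln(2/\varepsilon))$ calls we have $\kappa_+\le e^{\varepsilon'}\kappa_-$. The last returned point $z$ then satisfies
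$$\operatorname{cond}M(z)\le\kappa_+\le e^{3\varepsilon'}\kappa^*\le(1+\varepsilon)\kappa^* .$$

Every target is $O(\kappa^*)$, there are $O(\ln(2\kappa^*/\varepsilon))$ calls, and $R=\ln(eU)$. This gives the cost. The point $z$ lies in $[-r,r]^{2n}$ up to a multiple of $\mathbf 1$, so both factors have condition number at most $e^{2r}=U$.

For the corollary, solve $(D_1BD_2)y=D_1b$ to relative residual $\tau/U$ and put $x=D_2y$. Then
$$\|Bx-b\|\le\|D_1^{-1}\|\cdot\frac\tau U\,\|D_1\|\|b\|\le\tau\|b\|.\qquad\blacksquare$$

### A.6 Proof of Theorem 3.8

It suffices to prove the block analogue of Theorem 3.5, since the search in A.5 then applies unchanged. Keep $r=\frac12\ln U$, $R$ and $p$ as before.

**Cost function.** Represent a scaling by $X=D_1\oplus D_2^\top$. The matrix $H_X=XH(0)X^\top$ has eigenvalues $\pm\sigma_i(D_1BD_2)$. With $Y=XX^\top$ and $c=e^{-2R}/(48n)$, define
$$
\Pi(X)=c\operatorname{Tr}(Y+Y^{-1}),\qquad \Theta(X)=\Psi(H_X)+\Pi(X).
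$$
Let $W$ be symmetric and block-diagonal, with eigenvalues $w_j$. In its eigenbasis,
$$
\Pi(e^{tW}X)=c\sum_j\bigl(Y_{jj}e^{2tw_j}+(Y^{-1})_{jj}e^{-2tw_j}\bigr).
$$
This function of $t$ is convex. Its first and second derivatives are bounded in absolute value by $2\|W\|$ and $4\|W\|^2$ times its value.

Hence $t\mapsto\Theta(e^{tW}X)$ is convex and satisfies the inequality of Lemma 3.3. Its derivative at $0$ is $\operatorname{Tr}(GW)$, where $G$ is the block-diagonal part of $g(H_X)$ plus $2c(Y-Y^{-1})$.

**Algorithm.** Put $\rho=2R+\ln(12npR)$. Replace $R$ by $\rho$ in $\eta$ and $\nu$, and define $\zeta$ and $T$ from these values as before. Take $N=\lceil C\nu^{-2}(m+\ln(8nT/\delta))\rceil$ and start at $X=I$. In each round:

1. Estimate the diagonal blocks of $H_X^p$ and $q(H_X)^2$ by the empirical second moments of the corresponding blocks of $H_X^{p/2}\xi_l$ and $q(H_X)\xi_l$.
2. Return if the traces of all these estimates sum to at most $3/4$.
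3. Otherwise form $\hat G$ from the estimates, computing $2c(Y-Y^{-1})$ exactly.
4. Put $V=-\rho\operatorname{sign}(\hat G)$, using the matrix sign function, and update $X\leftarrow e^{\eta V}X$.

The matrix $V$ minimizes $\operatorname{Tr}(\hat GV)$ over symmetric block-diagonal matrices of norm at most $\rho$.

**Sampling.** By Theorem 2.3, with probability at least $1-\delta$ every block estimate satisfies $-\nu\Sigma\preceq\hat\Sigma-\Sigma\preceq\nu\Sigma$. Testing against the positive and negative eigenspaces of the difference gives $\|\hat\Sigma-\Sigma\|_*\le\nu\operatorname{Tr}\Sigma$. Part (a) now follows exactly as in A.4.

**Progress.** Suppose $\kappa\ge e^{2\varepsilon}\kappa_U^{\rm blk}$. Normalize the optimal factors to have singular values in $[e^{-r},e^r]$. The proof of Lemma A.1 gives $X^*$ with $\|(X^*)^{\pm1}\|\le e^R$ and $\Psi(H_{X^*})\le1/12$. It also gives $\Psi(H_I)\le2npR$. The penalty $\Pi$ is at most $1/12$ at both points, so
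$$\Theta(X^*)\le1/6,\qquad\Theta(I)\le3npR.$$

Consider a round with $\Theta=\Theta(X)\le3npR$ in which the algorithm does not return. As in A.4, $\Psi(H_X)>1/3$. The computation (5), now in the nuclear norm, gives $\|\hat G-G\|_*\le\Theta/(8\rho)$.

The bound on $\Theta$ gives $\|Y^{\pm1}\|\le3npR/c$, and hence
$$\ln\|X^{\pm1}\|\le R+\ln(12npR). \tag{6}$$
Take the blockwise polar decomposition $X^*X^{-1}=Oe^{W^*}$. By (6), $\|W^*\|\le\rho$. The matrix $e^{W^*}X=O^\top X^*$ has the same value of $\Theta$ as $X^*$. Convexity therefore gives
$$\operatorname{Tr}(GW^*)\le\tfrac16-\Theta\le-\Theta/2.$$
By the choice of $V$,
$$
\operatorname{Tr}(GV)\le\operatorname{Tr}(GW^*)+2\rho\|\hat G-G\|_*\le-\Theta/4 .
$$
The update thus multiplies $\Theta$ by at most $1-\eta/4+9p^2\rho^2\eta^2\le1-\eta/8$. As in A.4, the algorithm returns by round $T$.

**Cost and range.** The sample size has grown by a factor at most $m$, and $R$ has been replaced by $\rho=O(R+\Lambda)$. This gives the stated cost. Finally, let a call report failure whenever (6) is violated. This never happens in case (b), and it bounds the condition numbers of all returned factors. $\blacksquare$

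### A.7 Proof of Proposition 4.2

Let $\operatorname{cond}(A)\le\kappa$ and $\|b\|=1$. Choose an orthogonal $O$ with $Ob=e_1$, and put
$$B=\operatorname{Diag}(1,U,\dots,U)\,OA.$$
Then $\kappa_U(B)\le\kappa$, and each product with $B$ or $B^\top$ costs one with $A$ or $A^\top$.

Suppose $\|Bx-e_1\|\le1/2$. One more product gives $y=OAx$, which satisfies $y_1\ge1/2$ and $\|(y_2,\dots,y_n)\|\le1/(2U)$. Hence $\|A(x/y_1)-b\|\le1/U$. An algorithm as in the proposition would therefore contradict Theorem 2.4, with $\tau=1/U$. $\blacksquare$

## B An Example for Equilibration

We prove Proposition 4.1. Let $E$ be the $257\times257$ matrix with all entries $1/257$, which is a projection of rank one. Let $S$ be the $k\times k$ upper shift. Put $a=\sqrt{1+4/257}$ and $A=\operatorname{Diag}(a,1,\dots,1,a)\in\mathbb R^{k\times k}$. Define
$$
B=A\otimes I+2S\otimes E+\tfrac18S^\top\otimes(I-E).
$$

**Equal norms.** Every row and column of $2E$, and of $\frac18(I-E)$, has squared norm $4/257$. An interior block row or block column contains both of these blocks. A boundary one contains only one of them, and the entry $a$ supplies the difference. All rows and columns of $B$ therefore have squared norm $1+8/257$.

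**Large condition number.** Diagonalizing $E$ shows that $B$ is orthogonally similar to the direct sum of $A+2S$ and $256$ copies of $A+S^\top/8$. The $(1,k)$ entry of $(A+2S)^{-1}$ has absolute value $2^{k-1}/a^2$, and $\|B\|\ge2$. Thus
$$\operatorname{cond}(B)\ge2^k/a^2\ge2^{k-1}=\sqrt U.$$

**A good scaling.** Let $D=\operatorname{Diag}(1,4,\dots,4^{k-1})\otimes I$, which has condition number $U$. For $DBD^{-1}$, the summands become $A+S/2$ and $A+S^\top/2$. Their singular values lie in $[\frac12,\,a+\frac12]$. Hence $\kappa_U(B)\le2a+1<4$. $\blacksquare$
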